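\documentclass[compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Price of Imperfect Prediction in Dynamic Service Placement with Linear--Quadratic Migration Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Mobile micro-clouds move service instances on the basis of cost predictions that deteriorate with the look-ahead distance. Wang et al.\ bounded the resulting loss for a controller that plans in windows. We ask for the smallest loss that any controller can guarantee. We consider a divisible workload, a fixed and known migration cost, and convex local costs that are predicted $\tau$ slots ahead within an arbitrary non-decreasing error $\epsilon(\tau)$. When the migration cost is a seminorm plus a convex quadratic form, we determine the minimax average regret exactly, in the worst case over all systems in which these two parts are at most $\sigma_1$ and $\sigma_2$. The answer is the value of a convex program. A deterministic algorithm that commits each placement gradually comes arbitrarily close to it, and no randomized algorithm does better. For $\sigma_2=0$, the value equals the optimized bound of Wang et al., so window-based control is exactly minimax optimal. For $\sigma_1=0$ and $T$ exactly predicted slots, the value is $\sigma_2/(2T(T+1))$, while window-based control can lose order $\sigma_2/T$. Finally, for each individual system with a symmetric convex migration cost, we determine the minimax average regret from the second-order modulus of smoothness of that cost, up to absolute constants in the value and in the scale of the modulus.
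\end{abstract}
\begin{IEEEkeywords}
Edge computing, minimax regret, online convex optimization, prediction error, service migration
\end{IEEEkeywords}}
\maketitle

\section{Introduction}

A mobile micro-cloud (MMC) hosts services close to their users. As users move and loads change, a placement that was cheap becomes expensive, and the operator has to decide whether a migration will pay for itself. That depends on future costs. These can be predicted, but less accurately the farther ahead they lie.

Wang, Urgaonkar, He, Chan, Zafer, and Leung \cite{wang} proposed a model for this situation that needs no assumption on user mobility. The cost of every configuration $\tau$ slots ahead is predicted within a known error $\epsilon(\tau)$, and migration costs at most $\sigma$ per slot. Their controller plans for $T$ slots, executes the plan, and starts again. If every window is solved optimally, its average cost exceeds the optimum in hindsight by at most
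\begin{equation}
\frac{2F(T)+\sigma}{T},\qquad F(T)\triangleq\sum_{\tau=0}^{T-1}\epsilon(\tau),\label{eq:window}
\end{equation}
and they choose $T$ to minimize this expression.

This optimizes one upper bound for one family of controllers. It does not tell how much loss is unavoidable, or whether a controller that revises its plan in every slot can do better. The comparison with such controllers was left open in \cite{wang}. In this paper we optimize over all controllers.

\subsection{Related Work}

With a divisible workload, the problem is one of online convex optimization with switching costs. Averaging fixed horizon control \cite{lin12} averages $T$ staggered window-based controllers. It was analyzed under stochastic prediction errors in \cite{chen15}. Committed horizon control \cite{chen16} also limits how much of each plan is used. These works give upper bounds when the switching cost is a norm, and the idea of averaging plans of different ages comes from them. Lin, Goel, and Wierman \cite{lgw} obtain competitive ratio $1+O(1/T)$ with exact predictions, under a growth condition and an approximate triangle inequality.

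For strongly convex local costs, the regret decays exponentially in the number of exactly predicted slots \cite{lql,senapati}. Li, Qu, and Li \cite{lql} prove a nearly matching lower bound in that setting. They also show that $T$ slots of look-ahead can simulate $T$ iterations of an accelerated gradient method, which suggests a rate of $T^{-2}$ without strong convexity. Li and Li \cite{lili} let errors depend on the look-ahead distance. Their upper and lower bounds require strong convexity and smoothness, and have different decay factors. Regret-optimal control \cite{goel} gives exactly optimal controllers for quadratic costs and exact preview. To our knowledge, the exact minimax regret was not known for arbitrary convex local costs and a general error profile.

Our proofs use three further known ideas. Choosing actions so that a minimax potential does not increase is the method of relaxations \cite{rss}. Section~\ref{sec:general} uses a smooth partition of unity in the manner of the IMS localization formula \cite{cfks}. For linear migration costs, our lower bound reduces the problem to a trade-off between staleness and update frequency, as studied for the age of information \cite{sun}.

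\subsection{Main Contributions}

We assume a divisible workload, convex local costs, and a known migration cost that depends only on the change of configuration. The local costs need not be smooth or strongly convex, and the optimal placement may migrate in every slot.
\begin{enumerate}
\item For a migration cost with a linear (seminorm) part and a quadratic part, we propose \emph{gradual commitment}. This algorithm fixes a prescribed fraction of each placement at each look-ahead distance (Proposition~\ref{prop:upper}).
\item Our main result is that gradual commitment is \emph{exactly minimax optimal for every error profile}, in the worst case over systems with given bounds on the two parts (Proposition~\ref{prop:exact}). The lower bound holds against all randomized controllers and uses only linear local costs.
\item We evaluate the optimum in two cases. For linear migration costs it is the infimum of (\ref{eq:window}), also for indivisible instances. For quadratic migration costs and $T$ exactly predicted slots it is $\sigma_2/(2T(T+1))$. In the second case, window-based control and its averaged version can be worse by a factor of order $T$.
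\item For each system with a \emph{symmetric convex migration cost}, we bound the minimax regret from both sides in terms of the modulus of smoothness of that cost. The bounds agree up to absolute constants in value and scale (Proposition~\ref{prop:general}).
\end{enumerate}

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:exact} its optimality. Section~\ref{sec:general} treats general migration costs, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Definitions}

\subsubsection{Service Configurations}
A configuration is a point in a compact convex set $X\subset\mathbb{R}^n$ that has more than one point. For example, its coordinates can be the shares of each type of service instance hosted by each of $K$ clouds, subject to capacity constraints. Time is divided into slots $t=1,\dots,N$, and the initial configuration $x_0$ is given. We write $|\cdot|$ for the Euclidean norm.

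\subsubsection{Costs}
The \emph{local cost} in slot $t$ is a continuous convex function $U_t:X\to\mathbb{R}$. The \emph{migration cost} is a convex function $W:\mathbb{R}^n\to\mathbb{R}$ with $W(-v)=W(v)$ and $W(0)=0$, so that $W\ge0$. A trajectory $x\in X^N$ costs
\[
C(x)\triangleq\sum_{t=1}^N\big[U_t(x_t)+W(x_t-x_{t-1})\big].
\]
We call $S=(X,W)$ a \emph{system}. It is known to the controller.

\begin{definition}
For $\sigma_1,\sigma_2\ge0$, the class $\mathcal{S}(\sigma_1,\sigma_2)$ consists of the systems, of any dimension, with
\[
W(v)=\|v\|+|Lv|^2,
\]
where $\|\cdot\|$ is a seminorm, $L$ is a linear map, and $\|x-x'\|\le\sigma_1$ and $|L(x-x')|^2\le\sigma_2$ for all $x,x'\in X$.
\end{definition}

The seminorm can charge for migrated volume times distance. The quadratic part can charge for rapid changes in the use of shared resources. For one MMC and a backend cloud that exchange a volume $z$ of interchangeable instances, the class covers the costs $\kappa_1z+\kappa_2z^2$, which are among the polynomial migration costs of \cite{wang}.

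\subsection{Actual and Predicted Costs}

An \emph{error profile} is a non-decreasing function $\epsilon:\{0,1,\dots\}\to[0,\infty]$ with $\epsilon(0)<\infty$. At the start of slot $s$, the controller receives continuous convex predictions $U_{t|s}$ for all $t\ge s$. They satisfy
\begin{equation}
\max_{x\in X}|U_t(x)-U_{t|s}(x)|\le\epsilon(t-s).\label{eq:error}
\end{equation}
An infinite error means that nothing is known. The controller chooses $x_s$ from the predictions received so far, the past costs $U_1,\dots,U_{s-1}$, and its own random choices. An \emph{input} is a collection of costs and predictions that satisfies (\ref{eq:error}) and is fixed in advance.

\subsection{Our Goal}

For a given profile, we want to find the \emph{minimax average regret}
\[
V(S)\triangleq\limsup_{N\to\infty}\frac1N\ \inf_{\text{controllers}}\ \sup_{\text{inputs}}\Big[\Ex\,C(x)-\min_{z\in X^N}C(z)\Big].
\]
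The controller may know $N$ and $\epsilon$. Our algorithms are deterministic, so their guarantees also hold for inputs that react to their decisions.

\section{Online Placement with Gradual Commitment}\label{sec:alg}

In this section and the next, $S\in\mathcal{S}(\sigma_1,\sigma_2)$.

\subsection{Commitment Weights}

Let $\Lambda$ be the set of finitely supported probability vectors $\lambda=(\lambda_0,\lambda_1,\dots)$ with $\bar\epsilon(\lambda)\triangleq\sum_\tau\lambda_\tau\epsilon(\tau)<\infty$, where $0\cdot\infty=0$. The weight $\lambda_\tau$ is the fraction of a placement that is fixed $\tau$ slots in advance. Set $\lambda_\tau=0$ for $\tau<0$, and define
\[
\theta_j\triangleq\sum_{\tau\le j}\lambda_\tau,\qquad
\TV(\lambda)\triangleq\frac12\sum_{\tau\in\mathbb{Z}}|\lambda_\tau-\lambda_{\tau-1}|.
\]
For a square-summable sequence $a=(a_j)_{j\in\mathbb{Z}}$ of numbers or vectors, let $\En(a)\triangleq\sum_j|a_j-a_{j-1}|^2$, and let $\theta a$ be the sequence $(\theta_ja_j)$. Define
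\begin{align}
\mu(\lambda)&\triangleq\sup\Big\{\En(\theta a)-\En(a):\ a\in\ell^2(\mathbb{Z}),\ \textstyle\sum_ja_j^2=1\Big\},\label{eq:mu}\\
J(\lambda)&\triangleq2\bar\epsilon(\lambda)+\sigma_1\TV(\lambda)+\frac{\sigma_2}{2}\mu(\lambda).\label{eq:J}
\end{align}
The number $\mu(\lambda)$ is the top of the spectrum of a tridiagonal operator. Taking $a$ supported far to the right shows that $\mu(\lambda)\ge0$. As a supremum of convex functions, $\mu$ is convex, and hence so is $J$.

\subsection{Procedure}

Fix $\lambda\in\Lambda$ supported in $\{0,\dots,T-1\}$. The algorithm makes one \emph{plan} $x^s\in X^N$ in each round $s=2-T,\dots,N$. In slot $t$ it applies
\begin{equation}
x_t=\sum_s\lambda_{t-s}x^s_t.\label{eq:avg}
\end{equation}
Rounds $s\le0$ take place at the start of slot $1$ and use $U_{t|s}\triangleq U_{t|1}$. These predictions satisfy (\ref{eq:error}) because $\epsilon$ is non-decreasing.

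The share of the predicted local cost and of the linear migration cost assigned to round $s$ is
\[
G_s(z)\triangleq\sum_{t=1}^N\lambda_{t-s}U_{t|s}(z_t)+\sum_{t=2}^N\lambda_{t-s}\|z_t-z_{t-1}\|.
\]
The quadratic cost is handled jointly for all rounds. By Jung's theorem \cite{jung}, a set of diameter $D$ in a Euclidean space lies in a ball of radius $D/\sqrt2$. We can therefore fix a point $o$ with $|Lx-o|^2\le\sigma_2/2$ on $X$. For $z\in X^N$, let $y(z)_t\triangleq Lz_t-o$ for $1\le t\le N$ and $y(z)_t\triangleq0$ for other $t$. Put $Q(z)\triangleq\En(y(z))$.

After round $s$, a fraction $\theta_{t-s-1}$ of slot $t$ is still uncommitted. Giving that fraction to a trajectory $z$ produces the trajectory $\bar z^s$ with
\[
\bar z^s_t\triangleq\sum_{u\le s}\lambda_{t-u}x^u_t+\theta_{t-s-1}z_t.
\]
The following potential compares this completion with $z$ itself, less an allowance:
\begin{equation}
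\Phi_s(z)\triangleq Q(\bar z^s)-Q(z)-\mu(\lambda)\sum_{t=1}^N|y(z)_t|^2+\sum_{u\le s}\big[G_u(x^u)-G_u(z)\big].\label{eq:Phi}
\end{equation}
It involves only predictions available in round $s$.

\begin{algorithm}
\caption{Gradual commitment with weights $\lambda$}\label{alg:gc}
\begin{algorithmic}[1]
\FOR{$s=2-T,\dots,N$}
\STATE Choose the plan $x^s\in X^N$ to minimize $\max_{z\in X^N}\Phi_s(z)$
\STATE If $s\ge1$, apply the configuration $x_s$ given by (\ref{eq:avg})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{proposition}\label{prop:upper}\textbf{(Regret Bound)}
For every input and every $z\in X^N$, Algorithm~\ref{alg:gc} satisfies
\[
C(x)-C(z)\le NJ(\lambda)+\sigma_1+2\sigma_2.
\]
This remains true if $z$ is not charged for its first migration.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

If the controller knew $z$, it could keep the potential unchanged by choosing $x^s=z$. The allowance $\mu(\lambda)$ makes $\Phi_s$ concave in $z$. The minimax theorem then provides one plan under which the maximum over all $z$ does not increase.

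\emph{Complexity:} Each round is a convex--concave saddle-point problem on $X^N\times X^N$. Restarting every $N_0$ slots replaces $N$ by $N_0$ and adds $(\sigma_1+2\sigma_2)/N_0$ to the average regret. Restarting after $1,2,3,\dots$ slots removes the need to know $N$, with no asymptotic loss.

\section{Optimal Use of Predicted Costs}\label{sec:exact}

\subsection{The Minimax Regret}

We now state the main result.

\begin{proposition}\label{prop:exact}\textbf{(Exact Minimax Regret)}
For every error profile $\epsilon$ and all $\sigma_1,\sigma_2\ge0$,
\[
\sup_{S\in\mathcal{S}(\sigma_1,\sigma_2)}V(S)=J^*\triangleq\inf_{\lambda\in\Lambda}\Big\{2\sum_\tau\lambda_\tau\epsilon(\tau)+\sigma_1\TV(\lambda)+\frac{\sigma_2}{2}\mu(\lambda)\Big\}.
\]
The lower bound holds even if $X$ is a simplex and all actual and predicted local costs are linear.
\end{proposition}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}. See Appendix~\ref{app:lower} for the lower bound.
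\end{proof}

In the lower bound, each cloud carries a guess of a random sequence that is disclosed one symbol per slot. A cloud whose guess was last correct $\tau$ slots ago has price $2\epsilon(\tau)$. Any controller, however it operates, spreads its workload over these ages according to some $\lambda$. We show that it then loses as much as a controller that commits with weights $\lambda$.

\subsection{Linear Migration Costs}

\begin{corollary}\label{cor:linear}
If $\sigma_2=0$, then
\[
J^*=\inf_{T\ge1}\frac{2F(T)+\sigma_1}{T}.
\]
This is also the supremum of the minimax average regret over systems with finitely many configurations, arbitrary local costs, and migration costs in $[0,\sigma_1]$. It is approached with one indivisible instance and the same migration cost between every two clouds.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Thus, when only $\epsilon$ and a bound on the migration cost are given, the window rule of \cite{wang} with optimally solved windows has the best possible guarantee, including both constants. Replanning in every slot, varying the window size, and randomizing cannot improve it.

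\subsection{Quadratic Migration Costs}

We say that \emph{$T$ slots are exactly predicted} if $\epsilon(\tau)=0$ for $\tau<T$ and $\epsilon(\tau)=\infty$ otherwise.

\begin{corollary}\label{cor:quad}
If $\sigma_1=0$ and $T$ slots are exactly predicted, then
\[
J^*=\frac{\sigma_2}{2T(T+1)}.
\]
This value is attained by the weights with
\begin{equation}
\theta_j=\frac{j+1}{T}\Big(1+\frac1T\Big)^{T-1-j},\qquad0\le j\le T-1.\label{eq:taper}
\end{equation}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Window-based control does not achieve this rate, even with two clouds.

\begin{proposition}\label{prop:gap}\textbf{(Loss of Window-Based Control)}
Let $X=[0,1]$ and $W(v)=v^2$, and let $T$ slots be exactly predicted. For each window size $T'\le T$, window-based control has worst-case average regret at least $1/(8T)$. The average of $T'$ staggered window-based controllers has worst-case average regret at least $1/(16T)$.
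\end{proposition}
\begin{proof}
Let the local costs cycle through $5x$, $\frac12|x-\frac12|$, $5(1-x)$, $\frac12|x-\frac12|$. Call the first and third slots of the cycle pinned. Each migration term has slope at most $2$, so every optimal plan, over any window, takes the values $0$ and $1$ in these slots. Between two pinned slots the best value is $\frac12$, and a deviation of size $d$ costs an additional $2d^2+d/2$.

A plan has $d=0$ in an unpinned slot unless its window ends there. In that case it minimizes $x^2+\frac12|x-\frac12|$ or the mirror image, which gives $d=\frac14$ and a loss of $\frac14$. For a suitable starting phase of the cycle, at least half of the windows end in unpinned slots. This proves the first claim. Among $T'$ staggered controllers, exactly one ends its window in each slot. Their average has $d=1/(4T')$ in every second slot, which proves the second claim.
\end{proof}

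\section{General Convex Migration Costs}\label{sec:general}

Proposition~\ref{prop:exact} concerns the worst system in a class, and its lower bound uses many clouds. We now consider one given system $S=(X,W)$, where $W$ is any migration cost allowed in Section~\ref{sec:model}. For $c>0$, define the second-order modulus of smoothness
\[
\rho(c,T)\triangleq\max_{u,h\in c(X-X)}\big[W(u+h/T)+W(u-h/T)-2W(u)\big],
\]
and let
\[
M(c)\triangleq\inf_{T\ge1}\big[\epsilon(T-1)+\rho(c,T)\big].
\]

\subsection{Procedure}

Translate $X$ so that $0\in X$, and fix $T$. Take the weights $\lambda_\tau=\frac{2}{T+1}\sin^2\frac{\pi(\tau+1)}{T+1}$ for $0\le\tau<T$. For $0\le\tau\le T$, put
\[
\nu_\tau\triangleq\frac{\lambda_\tau+\lambda_{\tau-1}}{2},\qquad r_\tau\triangleq\frac{\lambda_\tau-\lambda_{\tau-1}}{\lambda_\tau+\lambda_{\tau-1}},
\]
and set both to zero for other $\tau$. In round $s$, choose the plan $x^s$ to minimize
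\begin{equation}
\widetilde G_s(z)\triangleq\sum_{t=1}^N\lambda_{t-s}U_{t|s}(z_t)+\sum_{t=2}^N\nu_{t-s}W\big(z_t-z_{t-1}+r_{t-s}(z_t+z_{t-1})\big),\label{eq:Gtilde}
\end{equation}
and apply (\ref{eq:avg}) as before.

\emph{Complexity:} Each round is one convex program over at most $T+1$ configurations. It does not depend on earlier plans.

\subsection{Performance Analysis}

\begin{proposition}\label{prop:general}\textbf{(Regret of a Given System)}
For every system $S$ and every error profile,
\[
\tfrac1{96}M(1/7)\le V(S)\le9M(3).
\]
The procedure above has average regret at most $2\epsilon(T-1)+9\rho(3,T)$ as $N\to\infty$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

Suppose that $W(v)=\|v\|+|Lv|^2$, and let $\sigma_1,\sigma_2$ be the actual maxima of the two parts on $X-X$. Then $\rho(c,T)$ lies between the maximum and the sum of $2c\sigma_1/T$ and $2c^2\sigma_2/T^2$. So $V(S)$ and $J^*$ are both within absolute constant factors of
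\[
\inf_{T\ge1}\Big[\epsilon(T-1)+\frac{\sigma_1}{T}+\frac{\sigma_2}{T^2}\Big].
\]
Up to a constant factor, one MMC with a backend cloud is therefore as hard as any larger system. For the profile $F(T)=\beta T^\alpha$ used in \cite{wang}, with $\alpha>1$ and $\beta\to0$, the regret is of order $\beta^{1/\alpha}$ for linear migration costs and $\beta^{2/(\alpha+1)}$ for quadratic ones.

\emph{Remark:} The faster rate comes from smoothness, and superlinear growth alone does not give it. Suppose that $X$ is full-dimensional and $T$ slots are exactly predicted. For $W(v)=|v|^p$ with $p\ge1$, the regret is of order $T^{-\min\{p,2\}}$. For $W(v)=(\sum_k|v_k|)^2$ with $n\ge2$, it is of order $1/T$.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case loss caused by imperfect prediction, for every error profile, when the workload is divisible and the migration cost is linear plus quadratic. For linear migration costs, planning in windows is exactly optimal. For quadratic ones, it can lose an unbounded factor relative to gradual commitment. For other symmetric convex migration costs, the order of the loss is given by the modulus of smoothness.

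Our results assume a fixed configuration set and a fixed migration cost. They do not cover the unannounced arrivals or the load-dependent migration costs that \cite{wang} also considers. The exact constant for a prescribed number of clouds remains open.

\appendices

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

We use the following minimax theorem here and in Appendix~\ref{app:lower}.

\begin{lemma}[\cite{fan}]\label{lem:fan}
Let $Y$ be a convex set, and let $Z$ be a compact convex subset of a Hausdorff topological vector space. Let $f:Y\times Z\to\mathbb{R}$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\inf_Y\max_Zf=\max_Z\inf_Yf$.
\end{lemma}

\begin{lemma}\label{lem:pot}
Algorithm~\ref{alg:gc} ensures that $\Phi_N(z)\le0$ for all $z\in X^N$.
\end{lemma}
\begin{proof}
Before the first round, $\bar z^{1-T}=z$ and the last sum in (\ref{eq:Phi}) is empty. Since $\mu(\lambda)\ge0$, we have $\Phi_{1-T}\le0$.

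Fix the plans before round $s$, and write $f(x^s,z)$ for $\Phi_s(z)$. This function is continuous, and it is convex in $x^s$. The weights in $\bar z^s_t$ sum to one, so $y(\bar z^s)_t=c_t+\theta_{t-s-1}y(z)_t$ for all $t\in\mathbb{Z}$, where $c$ does not depend on $z$. The first three terms of (\ref{eq:Phi}) are therefore an affine function of $y=y(z)$ plus the quadratic form
\[
\En\big((\theta_{t-s-1}y_t)_t\big)-\En(y)-\mu(\lambda)\sum_t|y_t|^2.
\]
This form is non-positive, by (\ref{eq:mu}) applied to each coordinate after a shift in time. The terms $-G_u(z)$ are concave. Hence $f$ is concave in $z$.

Because $\lambda_{t-s}+\theta_{t-s-1}=\theta_{t-s}$, we have $f(z,z)=\Phi_{s-1}(z)$. Lemma~\ref{lem:fan} gives
\[
\max_z\Phi_s(z)=\min_{x^s}\max_zf(x^s,z)=\max_z\min_{x^s}f(x^s,z)\le\max_z\Phi_{s-1}(z).
\]
The lemma follows by induction.
\end{proof}

\begin{proof}\textbf{(Proposition \ref{prop:upper})}
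We have $\bar z^N=x$ and $|y(z)_t|^2\le\sigma_2/2$. Lemma~\ref{lem:pot} therefore gives
\begin{equation}
Q(x)+\sum_sG_s(x^s)\le Q(z)+\sum_sG_s(z)+N\sigma_2\mu(\lambda)/2.\label{eq:a1}
\end{equation}
For $t\ge2$,
\[
x_t-x_{t-1}=\sum_s\lambda_{t-s}(x^s_t-x^s_{t-1})+\sum_s(\lambda_{t-s}-\lambda_{t-s-1})x^s_{t-1}.
\]
In the last sum, the positive coefficients add up to $\TV(\lambda)$ and the negative ones to $-\TV(\lambda)$. That sum is thus $\TV(\lambda)$ times a difference of two points of $X$, and its seminorm is at most $\sigma_1\TV(\lambda)$. By convexity and (\ref{eq:error}),
\[
U_t(x_t)\le\sum_s\lambda_{t-s}U_{t|s}(x^s_t)+\bar\epsilon(\lambda).
\]
The quadratic costs of slots $2,\dots,N$ are terms of $Q(x)$, and the first migration costs at most $\sigma_1+\sigma_2$. Hence
\begin{equation}
C(x)\le Q(x)+\sum_sG_s(x^s)+N\bar\epsilon(\lambda)+N\sigma_1\TV(\lambda)+\sigma_1+\sigma_2.\label{eq:a2}
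\end{equation}
The two boundary terms of $Q(z)$ add up to at most $\sigma_2$. So, without using the first migration of $z$,
\begin{equation}
Q(z)+\sum_sG_s(z)\le C(z)+N\bar\epsilon(\lambda)+\sigma_2.\label{eq:a3}
\end{equation}
Combining (\ref{eq:a1})--(\ref{eq:a3}) proves the proposition.
\end{proof}

\section{Proof of Proposition \ref{prop:exact}}\label{app:lower}

Define
\[
J(\lambda,a)\triangleq2\bar\epsilon(\lambda)+\sigma_1\TV(\lambda)+\En(\theta a)-\En(a).
\]
We first find one sequence $a$ that is unfavorable for all weights at once.

\begin{lemma}\label{lem:shape}
For each $\delta>0$, there is a finitely supported sequence $a\ge0$ with $\sum_ja_j^2\le\sigma_2/2$ such that $J(\lambda,a)\ge J^*-\delta$ for all $\lambda\in\Lambda$.
\end{lemma}
\begin{proof}
Expanding the squares gives
\begin{equation}
\En(\theta a)-\En(a)=-2\sum_j(1-\theta_j^2)a_j^2+2\sum_j(1-\theta_j\theta_{j-1})a_ja_{j-1}.\label{eq:form}
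\end{equation}
The coefficients $1-\theta_j\theta_{j-1}$ are non-negative, so replacing each $a_j$ by its absolute value does not decrease (\ref{eq:form}). Let
\[
Z\triangleq\Big\{r\in[0,\infty)^{\mathbb{Z}}:\sum_jr_j\le\sigma_2/2\Big\},\qquad f(\lambda,r)\triangleq J(\lambda,\sqrt r).
\]
Then $\sup_Zf(\lambda,\cdot)=J(\lambda)$. The set $Z$ is convex, and it is compact in the product topology.

The function $f$ is convex in $\lambda$. It is concave in $r$ by (\ref{eq:form}), because $\sqrt{r_jr_{j-1}}$ is concave. For fixed $\lambda$, the quantity $\En(\theta a)-\En(a)$ equals $-\sum_{j<0}(a_j-a_{j-1})^2$ plus a continuous function of finitely many coordinates. Hence $f$ is upper semicontinuous in $r$.

By Lemma~\ref{lem:fan}, some $r\in Z$ satisfies $f(\lambda,r)\ge J^*$ for all $\lambda$. Whenever $0\le\theta\le1$, including $\theta\equiv1$,
\[
|\En(\theta a)-\En(\theta a')|\le4\|a-a'\|_2\,(\|a\|_2+\|a'\|_2).
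\]
So a sufficiently long truncation of $\sqrt r$ has the required property.
\end{proof}

Fix such an $a$, supported in $[-n_0,n_0]$. Fix integers $B\ge2$ and $H>2n_0+1$. Below, the constants in $O(\cdot)$ depend only on $\sigma_1$, $\sigma_2$, and $\epsilon(0)$.

\textbf{The System:} There is one cloud $(\ell,w)$ for each layer $\ell\in\{1,\dots,H\}$ and each word $w\in\{1,\dots,B\}^{H+1}$. Let $X$ be the probability simplex on these clouds, with vertices $e_{\ell,w}$. Write $w|u$ for the prefix of $w$ of length $u$, and take orthonormal vectors $f_{w|u}$ indexed by the distinct prefixes. Define
\[
\|v\|\triangleq\frac{\sigma_1}{2}\sum_w\Big|\sum_\ell v_{\ell,w}\Big|,\qquad Le_{\ell,w}\triangleq\sum_{u=1}^Ha_{\ell-u}f_{w|u}.
\]
The vectors $Le_{\ell,w}$ have non-negative coordinates and squared norms at most $\sigma_2/2$. Their squared distances are thus at most $\sigma_2$, and the system belongs to $\mathcal{S}(\sigma_1,\sigma_2)$.

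\textbf{The Input:} Time is divided into independent blocks of $H$ slots, numbered $t=1,\dots,H$ within a block. Each block draws a uniformly random word $\xi$. Let $\alpha=\alpha(w)$ be the length of the longest common prefix of $w$ and $\xi$. Put
\[
A\triangleq2\epsilon(0)+2\sigma_1+4\sigma_2,\qquad\kappa(\tau)\triangleq\min\{2\epsilon(\tau),A\}.
\]
The local cost in slot $t$ is linear, and the price of cloud $(\ell,w)$ is
\[
\begin{cases}
A,&\ell\ne t,\\
\kappa(t-\alpha),&\ell=t,\ \alpha\le t,\\
0,&\ell=t,\ \alpha>t.
\end{cases}
\]
The prediction made in slot $s\le t$ is exact, except on the clouds with $\ell=t$ and $\alpha\ge s$. Their prices lie in $[0,\kappa(t-s)]$ and are predicted as $\kappa(t-s)/2$. Predictions made before the block use this rule with $s=0$. Thus (\ref{eq:error}) holds.

Everything observed by the start of slot $t$ depends on $\xi$ only through $\xi|t$. We may therefore disclose $\xi|t$ to the controller in slot $t$, while $\xi_{t+1}$ remains independent of $x_t$.

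\textbf{The Offline Cost:} The trajectory $z_t=e_{t,\xi}$ has no local cost. Each of its migrations inside the block has seminorm zero and quadratic cost at most $\En(a)$. Its cost for the block is at most
\begin{equation}
H\En(a)+\sigma_1+\sigma_2.\label{eq:off}
\end{equation}

\textbf{The Online Cost:} Call a cloud \emph{barred} in slot $t$ if $\ell\ne t$, or if $\alpha<t$ and $2\epsilon(t-\alpha)>A$. Barred clouds have price $A$, and $\xi|t$ determines which clouds are barred.

Suppose that $x_t$ has mass $m$ on barred clouds. Move this mass to the cloud in layer $t$ whose word is $\xi|t$ followed by ones. This saves at least $(2\sigma_1+4\sigma_2)m$ in local cost. It changes $x_t$ by $m$ times an element of $X-X$, so each of the two adjacent migration costs rises by at most $(\sigma_1+2\sigma_2)m$. We may therefore assume that barred clouds are never used.

Write $x_t\{\cdot\}$ for the mass on the clouds that satisfy a condition, and let $p_t(u)\triangleq\Ex\,x_t\{\alpha=u\}$. Since $\xi_{t+1}$ is independent of $x_t$,
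\begin{equation}
\sum_{u>t}p_t(u)\le1/B.\label{eq:guess}
\end{equation}
Define $\lambda^t_0\triangleq\sum_{u\ge t}p_t(u)$ and $\lambda^t_\tau\triangleq p_t(t-\tau)$ for $1\le\tau\le t$, with all other entries zero. Then $\lambda^t\in\Lambda$. Its cumulative sums are $\theta^t_j=\Ex\,x_t\{\alpha\ge t-j\}$ for $j\ge0$.

We bound the three parts of the cost in a slot $t\in I\triangleq\{n_0+2,\dots,H-n_0\}$. First, since no barred cloud is used,
\begin{equation}
\Ex\,U_t(x_t)=\sum_{u\le t}2\epsilon(t-u)p_t(u)\ge2\bar\epsilon(\lambda^t)-O(1/B).\label{eq:b1}
\end{equation}
Second, group the words by their value of $\alpha$ and move the expectation inside the absolute values. Using (\ref{eq:guess}),
\begin{equation}
\Ex\|x_t-x_{t-1}\|\ge\frac{\sigma_1}{2}\sum_u|p_t(u)-p_{t-1}(u)|\ge\frac{\sigma_1}{2}\sum_\tau|\lambda^t_\tau-\lambda^{t-1}_{\tau-1}|-O(1/B).\label{eq:b2}
\end{equation}
Third, $x_t$ is supported in layer $t$, so $\ip{Lx_t}{f_{\xi|u}}=a_{t-u}\,x_t\{\alpha\ge u\}$. For $u\le t$, its expectation is $a_{t-u}\theta^t_{t-u}$. For $u>t$, we have $\theta^t_{t-u}=0$, and the expectation lies in $[0,a_{t-u}/B]$. The same holds for slot $t-1$. Keep only the coordinates $f_{\xi|1},\dots,f_{\xi|H}$ and apply Jensen's inequality to each. For $t\in I$, the indices $j=t-u$ include all of $[-n_0,n_0+1]$. Hence
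\begin{equation}
\Ex|L(x_t-x_{t-1})|^2\ge\sum_{j\in\mathbb{Z}}\big(a_j\theta^t_j-a_{j-1}\theta^{t-1}_{j-1}\big)^2-O(1/B).\label{eq:b3}
\end{equation}

Let $\bar\lambda$ and $\bar\lambda'$ be the averages of $\lambda^t$ and $\lambda^{t-1}$ over $t\in I$. Then $\bar\lambda\in\Lambda$, and $\sum_\tau|\bar\lambda_\tau-\bar\lambda'_\tau|\le2/|I|$ by telescoping. The right-hand sides of (\ref{eq:b1})--(\ref{eq:b3}) are convex in the pair $(\lambda^t,\lambda^{t-1})$. We average them, apply Jensen's inequality, and replace $\bar\lambda'$ by $\bar\lambda$ at a cost of $O(1/|I|)$. The expected cost per slot of $I$ is then at least
\[
J(\bar\lambda,a)+\En(a)-O(1/B+1/|I|).
\]
The other slots have non-negative costs. By Lemma~\ref{lem:shape} and (\ref{eq:off}), the expected regret per slot, over any number of whole blocks, is at least
\[
\frac{|I|}{H}\Big(J^*-\delta+\En(a)-O(1/B+1/|I|)\Big)-\En(a)-\frac{\sigma_1+\sigma_2}{H}.
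\]
For each controller, some fixed input is at least as bad as the random one, so this is a lower bound on $V(S)$. Since $|I|=H-2n_0-1$, it tends to $J^*-\delta$ as $B,H\to\infty$. As $\delta>0$ was arbitrary, the proof is complete. \qed

\section{Proof of Corollaries \ref{cor:linear} and \ref{cor:quad}}\label{app:cor}

\begin{proof}\textbf{(Corollary \ref{cor:linear})}
Let $g\triangleq\inf_T(2F(T)+\sigma_1)/T$. Uniform weights on $\{0,\dots,T-1\}$ show that $J^*\le g$. For $\lambda\in\Lambda$ and $h>0$, let $D_h\triangleq\{\tau:\lambda_\tau>h\}$. A non-empty $D_h$ satisfies $\TV(\mathbf{1}_{D_h})\ge1$ and $\sum_{\tau\in D_h}\epsilon(\tau)\ge F(|D_h|)$. Hence
\[
J(\lambda)=\int_0^\infty\Big[2\sum_{\tau\in D_h}\epsilon(\tau)+\sigma_1\TV(\mathbf{1}_{D_h})\Big]dh\ge g\int_0^\infty|D_h|\,dh=g.
\]

For finitely many configurations, the upper bound is \cite[Proposition~5]{wang} with optimally solved windows. Indeed, joining the optimal trajectory at the start of a window costs at most $\sigma_1$, and the actual and predicted costs of any plan differ by at most $F(T)$.

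For the lower bound, Appendix~\ref{app:lower} has $a=0$. The layers then play no role, and the argument applies with one cloud per word. Moving between two such clouds costs $\sigma_1$. A controller for one indivisible instance uses only vertices of $X$, and so does the offline trajectory in that argument.
\end{proof}

\begin{proof}\textbf{(Corollary \ref{cor:quad})}
Here $\Lambda$ consists of the probability vectors on $\{0,\dots,T-1\}$, and we must show that $\min_\Lambda\mu=1/(T(T+1))$. Let $q\triangleq1+1/T$. Put $a_j\triangleq q^{j-T+1}$ for $j\le T-1$ and $a_j\triangleq0$ otherwise. Summing geometric series gives
\[
\sum_ja_j^2=\frac{(T+1)^2}{2T+1},\qquad\sum_{j\le T-1}(a_j-a_{j-1})^2=\frac1{2T+1}.
\]
For any $\lambda\in\Lambda$, the terms with $j\ge T$ in $\En(\theta a)$ and $\En(a)$ agree. The sequence $\theta a$ rises from $0$ at $j=-1$ to $1$ at $j=T-1$, which contributes at least $1/T$. Hence
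\[
\mu(\lambda)\ge\Big(\frac1T-\frac1{2T+1}\Big)\frac{2T+1}{(T+1)^2}=\frac1{T(T+1)}.
\]

Now take (\ref{eq:taper}). These are valid cumulative weights, since $\theta_{T-1}=1$ and $\theta_j/\theta_{j-1}=(1+1/j)/q>1$ for $1\le j<T$. The form (\ref{eq:form}) involves only indices $j\le T-1$. Its matrix $R$ has diagonal entries $-2(1-\theta_j^2)$ and off-diagonal entries $1-\theta_j\theta_{j-1}\ge0$.

The sequence $b\triangleq\theta a$ satisfies $b_j=(j+1)/T$ for $-1\le j\le T-1$. For $j\le T-2$, we get
\[
(Ra)_j=\theta_j(2b_j-b_{j-1}-b_{j+1})+(q+q^{-1}-2)a_j=\frac{a_j}{T(T+1)}.
\]
Also,
\[
(Ra)_{T-1}=a_{T-2}-b_{T-2}=\frac{T}{T+1}-\frac{T-1}{T}=\frac{a_{T-1}}{T(T+1)}.
\]
For any $v\in\ell^2$ and $j\le T-1$, we have $2v_jv_{j-1}\le v_j^2a_{j-1}/a_j+v_{j-1}^2a_j/a_{j-1}$. Therefore
\[
\ip{v}{Rv}\le\sum_{j\le T-1}v_j^2\,\frac{(Ra)_j}{a_j}\le\frac{\sum_jv_j^2}{T(T+1)},
\]
which is the matching upper bound on $\mu$.
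\end{proof}

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

\begin{lemma}\label{lem:genup}
The procedure of Section~\ref{sec:general} satisfies, for all $z\in X^N$,
\[
C(x)-C(z)\le N\big[2\epsilon(T-1)+9\rho(3,T)\big]+\max_{X-X}W.
\]
\end{lemma}
\begin{proof}
We have $\sum_\tau\nu_\tau=1$, $\lambda_\tau=\nu_\tau(1+r_\tau)$, and $\lambda_{\tau-1}=\nu_\tau(1-r_\tau)$. For $t\ge2$, this gives
\[
x_t-x_{t-1}=\sum_s\nu_{t-s}\big(x^s_t-x^s_{t-1}+r_{t-s}(x^s_t+x^s_{t-1})\big).
\]
By convexity, (\ref{eq:error}), and the optimality of each plan,
\[
C(x)-N\epsilon(T-1)-\max_{X-X}W\le\sum_s\widetilde G_s(x^s)\le\sum_s\widetilde G_s(z).
\]
The predicted local costs in $\sum_s\widetilde G_s(z)$ exceed the actual local costs of $z$ by at most $N\epsilon(T-1)$. It remains to show that
\begin{equation}
\sum_\tau\nu_\tau W(u+r_\tau h)-W(u)\le9\rho(3,T)\label{eq:d1}
\end{equation}
for $u=z_t-z_{t-1}\in X-X$ and $h=z_t+z_{t-1}\in2(X-X)$.

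Let $D(r)\triangleq W(u+rh)+W(u-rh)-2W(u)$. This function is even and convex, hence non-decreasing for $r\ge0$. Since $\nu_{T-\tau}=\nu_\tau$ and $r_{T-\tau}=-r_\tau$, the left side of (\ref{eq:d1}) is $\frac12\sum_\tau\nu_\tau D(|r_\tau|)$.

For an integer $0\le k\le T$, the quantity $D(k/T)$ is the sum, over $|j|<k$, of $k-|j|$ times the second difference of $W$ at $u+jh/T$ with increment $h/T$. Thus $D(k/T)\le k^2\rho(3,T)$. Taking $k=\lceil T|r_\tau|\rceil$ gives $D(|r_\tau|)\le(1+T|r_\tau|)^2\rho(3,T)$. Finally,
\[
\sum_\tau\nu_\tau r_\tau^2=\sum_{\tau=0}^T\frac{(\lambda_\tau-\lambda_{\tau-1})^2}{2(\lambda_\tau+\lambda_{\tau-1})}\le\sum_\tau\big(\sqrt{\lambda_\tau}-\sqrt{\lambda_{\tau-1}}\big)^2=4\sin^2\frac{\pi}{2T+2}\le\frac{\pi^2}{T^2}.
\]
By Minkowski's inequality, $\sum_\tau\nu_\tau(1+T|r_\tau|)^2\le(1+\pi)^2<18$. This proves (\ref{eq:d1}).
\end{proof}

\begin{lemma}\label{lem:eps0}
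$V(S)\ge\epsilon(0)$.
\end{lemma}
\begin{proof}
Choose $b$ and $d\ne0$ with $b\pm d\in X$, and $\gamma$ with $\ip{\gamma}{d}=\epsilon(0)$. For independent uniform signs $\xi_t$, let $U_t(x)=|\ip{\gamma}{x-b-\xi_td}|$. Always predict it as $|\ip{\gamma}{x-b}|$. Every controller pays at least $\epsilon(0)$ per slot in expectation. The trajectory $b+\xi_td$ pays at most $W(2d)$ in each slot after the first. Now let $d\to0$.
\end{proof}

\begin{lemma}\label{lem:genlow}
For every $T\ge1$, we have $V(S)\ge\frac1{48}\min\{\epsilon(T),\rho(1/7,T)\}$.
\end{lemma}
\begin{proof}
We construct two optimal trajectories that separate before the controller can tell which one applies. Take $u,h\in\frac17(X-X)$ attaining $\rho(1/7,T)$, and let
\[
\psi(s)\triangleq\tfrac12\big[W(u+sh)+W(u-sh)\big]-W(u),\qquad\eta\triangleq\min\{\psi(1/T),\epsilon(T)/3\}.
\]
Since $\psi(1/T)=\rho(1/7,T)/2$, it suffices to prove $V(S)\ge\eta/16$. We may assume $\eta>0$.

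The function $\psi$ is even and convex, with $\psi(0)=0$ and $\psi(1/T)>0$. So $\psi(s)-\eta\ln s$ has a minimizer $r>0$, and $P\triangleq\eta/r\in\partial\psi(r)$. By convexity, $\psi(r)\le rP=\eta\le\psi(1/T)$, which forces $r\le1/T$.

\textbf{Steps:} Call a triple $(v,s,Y)$ a \emph{step} if there are $p^\pm\in\partial W(v\pm sh)$ with $\frac12\ip{p^+-p^-}{h}=Y$. We need three facts.
\begin{itemize}
\item If $(v,s,Y)$ is a step, then so are $(v,-s,-Y)$ and $(-v,s,Y)$. The latter uses that $W$ is even.
\item By the sum and chain rules for subgradients, $(u,s,Y)$ is a step whenever $Y\in\partial\psi(s)$. Since $0\in\partial\psi(0)$ and $P\in\partial\psi(r)$, every $Y\in[0,P]$ occurs for some $s\in[0,r]$.
\item There is a step $(u',r/2,P')$ with $u'\in\{u\pm rh/2\}$ and $P'\le P/2$. To see this, take $p^\pm$ for the step $(u,r,P)$ and any $p^0\in\partial W(u)$. The numbers $\frac12\ip{p^+-p^0}{h}$ and $\frac12\ip{p^0-p^-}{h}$ add up to $P$, and we use the smaller one.
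\end{itemize}

\textbf{Two Trajectories:} Define steps $(v_t,s_t,P_t)$ for a block of $8T$ slots. The first $4T$ are
\[
(v_t,s_t,P_t)=\begin{cases}
(u',\,r/2,\,P'),&1\le t\le2T,\\
(u,\,r,\,P),&2T<t\le3T,\\
(u,\,s_t,\,(4-t/T)P)\text{ with }s_t\in[0,r],&3T<t\le4T.
\end{cases}
\]
For $t\le4T$, step $8T+1-t$ is $(v_t,-s_t,-P_t)$. Let
\[
q_t\triangleq\sum_{j\le t}s_j,\qquad b_t\triangleq b_0+\sum_{j\le t}(-1)^{j-1}v_j,\qquad z^\pm_t\triangleq b_t\pm q_th.
\]
Then $0\le q_t\le3rT\le3$ and $z^\pm_0=z^\pm_{8T}=b_0$. Every $z^\pm_t$ lies in $b_0+\{0,u\}+[-3,3]h$, because $q_t\le1$ wherever $u'$ is used. Write $u=(x''-x')/7$ and $h=(y''-y')/7$ with $x',x'',y',y''\in X$. The choice $b_0=(x'+3y'+3y'')/7$ places all of these points in $X$.

By the definition of a step and the first fact, there are $p^\pm_t\in\partial W(z^\pm_t-z^\pm_{t-1})$ with $\frac12\ip{p^+_t-p^-_t}{h}=P_t$. For $1\le t<8T$, write $p^\pm_{t+1}-p^\pm_t=g_t\pm\gamma_t$, and let
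\[
m_t\triangleq\ip{\gamma_t}{q_th}=q_t(P_{t+1}-P_t).
\]
Then $m_{2T}=rT(P-P')\ge T\eta/2$. Moreover, $m_t<0$ is possible only for $3T\le t\le5T$, and there $|m_t|\le3rT\cdot P/T=3\eta\le\epsilon(T)$.

\textbf{The Input:} Each block draws an independent uniform sign $\xi$. For $t<8T$, let $y_t(x)\triangleq\ip{\gamma_t}{x-b_t}$ and
\[
U_t(x)\triangleq\ip{g_t}{x}+\begin{cases}
\max\{|y_t(x)|,m_t\},&m_t\ge0,\\
|y_t(x)-\xi m_t|,&m_t<0.
\end{cases}
\]
Let $U_{8T}(x)\triangleq A'|x-b_0|$, where $A'\ge|p^{\xi'}_1-p^{\xi}_{8T}|$ for all signs $\xi,\xi'$.

Up to and including slot $2T$ of the block, the costs with $m_t<0$ are predicted as $\ip{g_t}{x}+|y_t(x)|$. These predictions look at least $T$ slots ahead, and their error is at most $|m_t|\le\epsilon(T)$. All other predictions are exact. Thus (\ref{eq:error}) holds, and $x_{2T}$ is independent of $\xi$.

\textbf{The Regret:} Concatenate the sequences $z^\xi$ and $p^\xi$ of successive blocks into $z$ and $p$. For $t\ge2$,
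\[
W(x_t-x_{t-1})-W(z_t-z_{t-1})\ge\ip{p_t}{(x_t-z_t)-(x_{t-1}-z_{t-1})}.
\]
Summation by parts gives $C(x)-C(z)\ge\sum_t\Delta_t-O(1)$, where the last term is bounded independently of $N$ and
\[
\Delta_t\triangleq U_t(x_t)-U_t(z_t)-\ip{p_{t+1}-p_t}{x_t-z_t}.
\]
At the end of a block, $\Delta_t\ge0$ by the choice of $A'$. Inside a block, $y_t(z_t)=\xi m_t$. Writing $y=y_t(x_t)$, we obtain
\[
\Delta_t=\begin{cases}
\max\{|y|,m_t\}-\xi y,&m_t\ge0,\\
|y-\xi m_t|-\xi(y-\xi m_t),&m_t<0.
\end{cases}
\]
Both expressions are non-negative. In slot $2T$, the value $y$ is independent of $\xi$, so $\Ex\,\Delta_{2T}\ge m_{2T}\ge T\eta/2$. Dividing by the block length gives $V(S)\ge\eta/16$.
\end{proof}

\begin{proof}\textbf{(Proposition \ref{prop:general})}
The upper bounds follow from Lemma~\ref{lem:genup}.

For the lower bound, note that $\rho(1/7,T)\to0$ as $T\to\infty$, because $W$ is uniformly continuous on compact sets. If $\epsilon(T)<\rho(1/7,T)$ for all $T\ge1$, then $\epsilon\equiv0$ and $M(1/7)=0$, and there is nothing to prove.

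Otherwise, take the least $T\ge1$ with $\epsilon(T)\ge\rho(1/7,T)$. Lemma~\ref{lem:genlow} gives $V(S)\ge\rho(1/7,T)/48$. We also have $V(S)\ge\epsilon(T-1)/48$. This follows from Lemma~\ref{lem:eps0} if $T=1$, and from Lemma~\ref{lem:genlow} applied to $T-1$ otherwise. Averaging the two bounds gives $V(S)\ge M(1/7)/96$.
\end{proof}

\end{document}
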